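\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\dMF}{\mathrm{dMF}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Equivalence of Gibbs states between mean-field models and nonsparsely diluted mean-field models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Okuyama and Ohzeki showed that a diluted $p$-body spin model with diverging connectivity has the same limiting free energy as its mean-field counterpart. We prove that the two models also have the same limiting Gibbs state. The laws of all overlaps and of all finite marginals converge to common limits, described by a Ruelle probability cascade. No perturbation is added to the Hamiltonian, the connectivity may diverge arbitrarily slowly, and the squared couplings need only be uniformly integrable. The result covers every $p\ge2$, every finite spin set, and a ferromagnetic bias. It assumes a nondegeneracy condition on the mean-field model, which holds for almost all single-site fields, and at every temperature and field for unbiased Ising spin glasses. As a consequence, we obtain the leading term of the difference between the two finite-size free energies throughout the nonsparse regime.
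\end{abstract}
\maketitle

\section{Introduction}
The mean-field theory of random spin systems makes two kinds of prediction. One is the value of the free energy, given by the Parisi formula~\cite{Talagrand,Book}. The other is the structure of the Gibbs measure: the overlap of two replicas follows the Parisi measure, and several replicas are organized ultrametrically. It is natural to ask which predictions survive when most interactions are deleted at random.

The answer depends on the mean connectivity, whose order we denote by $d$. In the sparse regime, represented by the Viana--Bray model~\cite{VB}, $d$ is fixed. For even interactions the free energy is then given by the M\'ezard--Parisi formula~\cite{MP}, and it approaches the mean-field value as $d\to\infty$~\cite{GT}. In the dense regime a positive fraction of the interactions is kept, and Bovier and Gayrard~\cite{BG} recovered the Curie--Weiss free energy for the ferromagnet. In the intermediate regime $d$ diverges while that fraction vanishes. Okuyama and Ohzeki~\cite{OO} treated the last two regimes together. For ferromagnets and spin glasses with discrete spins, they proved that the diluted and mean-field free energies have the same limit.

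Equality of free energies does not by itself give equality of overlap distributions, because a change of order one in the energy can change the weights of the states. Replacing the couplings one at a time~\cite{CH,Chatterjee} does not settle the question either. For a Gibbs average of $N$ spins with symmetric couplings, it gives an error bound of order $N/d$, which never vanishes for pair interactions.

The closest results are the following. Auffinger and W.-K.~Chen~\cite{AC} and Y.-T.~Chen~\cite{YTC} proved universality of ultrametricity and of spin distributions for generic mixtures, which contain interactions of infinitely many orders. Aronow and Lopatto~\cite{AL} identified the overlap array of Gaussian mixed even $p$-spin Ising models without genericity. Aronow, Lopatto, Marinari and Parisi~\cite{ALMP} identified local overlaps in the high-dimensional Edwards--Anderson model with Gaussian couplings and fields.

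Here we strengthen the equivalence of Ref.~\cite{OO} from free energies to Gibbs states (Theorem~\ref{main}). The models are neither generic nor Gaussian. To our knowledge, the result is new even for the undiluted Sherrington--Kirkpatrick (SK) model with $\pm1$ couplings. It also yields the leading term of the difference between the free energies at equal system size (Theorem~\ref{corr}). The proof constructs functions of one replica and the couplings whose concentration implies all Ghirlanda--Guerra identities for the absolute overlap. Their concentration can be expressed through a free energy, and can therefore be transferred from the mean-field model to the diluted one.

Section II contains the definitions and the two theorems, which are proved in Secs.~III and IV. Section V discusses their scope, and Appendix A examines the nondegeneracy condition.

\section{Models and results}
Fix $p\ge2$, $\beta>0$, $J\ge0$, $J_0\in\mathbb R$, a finite set $\mathcal S\subset[-1,1]$ with at least two elements, and a function $V:\mathcal S\to\mathbb R$. The letter $e$ runs over the $p$-element subsets of $\{1,\dots,N\}$, and $\sigma_e=\prod_{i\in e}\sigma_i$ for $\sigma\in\mathcal S^N$. Let $d=d_N\le N^{p-1}$ and $\theta=d/N^{p-1}$. The diluted model is
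\begin{equation}
H_{\dMF}=-\sqrt{\frac{p!}{2d}}\sum_e K_e\tilde J_e\sigma_e .
\end{equation}
All the random variables are independent, $K_e$ is Bernoulli with mean $\theta$, and the $\tilde J_e$ are copies of a variable $\tilde J$ whose law may depend on $N$. We assume
\begin{equation}
d\to\infty,\qquad \sqrt{2d/p!}\;\E\tilde J\to J_0,\qquad \E\tilde J^2\to J^2,\qquad \tilde J^2\text{ is uniformly integrable}.\label{assume}
\end{equation}
The corresponding mean-field model is
\begin{equation}
H_{\MF}=-\sqrt{\frac{p!}{2N^{p-1}}}\sum_e J_e\sigma_e,\qquad J_e\sim\mathcal N\Big(J_0\sqrt{p!/(2N^{p-1})},\,J^2\Big)\ \text{i.i.d.}
\end{equation}
In both models the Gibbs weights are $\exp(-\beta H+\sum_iV(\sigma_i))$, their sum is $Z$, and $f_N=-(\beta N)^{-1}\E\log Z$. The spin glass of Ref.~\cite{OO} has $V=0$ and $d=\alpha N^{b(p-1)}$. The ferromagnet of Ref.~\cite{OO} is the case $\tilde J=\sqrt{p!/(2d)}$, $J=0$, $J_0=1$.

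We write $\av{\cdot}$ for the Gibbs average over independent replicas $\sigma^1,\sigma^2,\dots$, and set
\[
R_{ll'}=\frac1N\sum_i\sigma_i^l\sigma_i^{l'},\qquad m_l=\frac1N\sum_i\sigma_i^l,\qquad \xi(q)=\frac{\beta^2J^2}{2}q^p .
\]
Let $L(\sigma)$ be the empirical distribution of the spins. For a probability vector $\pi$ on $\mathcal S$, let $m_\pi$ and $\bar q_\pi$ be its first and second moments.

We use the following result of H.-B.~Chen~\cite[Theorem 1.1 and Lemma 2.2]{HBC}. There is a convex, continuously differentiable function $\mathcal P$ on $\mathbb R^{\mathcal S}$, depending only on $\mathcal S$ and $\xi$, such that for every Lipschitz function $F$
\begin{gather}
\lim_{N\to\infty}\frac1N\E\log\Tr e^{-\beta H_{\MF}+\sum_iV(\sigma_i)+NF(L(\sigma))}=\max_\pi\{\mathcal E(\pi)+F(\pi)\},\label{chen}\\
\mathcal E(\pi)=\inf_{U\in\mathbb R^{\mathcal S}}\{\mathcal P(U)-U\cdot\pi\}+V\cdot\pi+\tfrac12\xi(\bar q_\pi)+\tfrac12\beta J_0m_\pi^p .\nonumber
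\end{gather}
The same holds for finite Gaussian mixtures. Our omission of repeated indices changes the mean and covariance of the Hamiltonian by $O(1)$ and does not affect the limit.

We call a maximizer of $\mathcal E$ a \emph{phase}. The model is \emph{symmetric} if $p$ is even, $\mathcal S=-\mathcal S$, and $V$ is even. Our nondegeneracy condition concerns only the mean-field model.
\begin{quote}
(U) The phase $\pi$ is unique, up to the flip $s\mapsto-s$ if the model is symmetric. If $p$ is even and the model is not symmetric, then $m_\pi\ne0$.
\end{quote}
Under (U) we fix a phase $\pi$ and put $m=m_\pi$, $\bar q=\bar q_\pi$, and $h_0=p\beta J_0m^{p-1}/2$.

For a probability measure $\mu$ on $[0,\bar q]$, let $q_*=\max\operatorname{supp}\mu$ and let $\mathfrak R$ be the Ruelle probability cascade with overlap law $\mu$. This is a random probability measure on the sphere of radius $\sqrt{q_*}$ in a Hilbert space. Any exchangeable positive semidefinite array that satisfies the Ghirlanda--Guerra identities, and has one-overlap law $\mu$, is distributed off the diagonal as the overlap array of $\mathfrak R$~\cite[Theorems 2.13--2.17]{Book}. Given $\mathfrak R$, let $\zeta_1,\zeta_2,\dots$ be independent centered Gaussian fields with covariance $\xi'(\gamma\cdot\gamma')$. Define a random probability vector on $\mathcal S^j$ by
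\begin{equation}
G_j(s)\propto\int\prod_{i=1}^j\exp\Big(V(s_i)+s_i\big(h_0+\zeta_i(\gamma)\big)+\frac{s_i^2}{2}\big(\xi'(\bar q)-\xi'(q_*)\big)\Big)\,\mathfrak R(\mathrm d\gamma).\label{Gj}
\end{equation}
In the symmetric case we replace $G_j(s)$ by $(G_j(s)+G_j(-s))/2$. When $J=0$, the vector $G_j$ does not depend on $\mu$.

\begin{theorem}\label{main}
Assume (\ref{assume}) and (U). There is a probability measure $\mu$ on $[0,\bar q]$, determined by the mean-field model, such that the following hold in both the diluted and the mean-field model.

(i) If $J>0$, the law of $(|R_{ll'}|)_{l\ne l'}$ under $\E\av{\cdot}$ converges to that of the overlap array of $\mathfrak R$.

(ii) For every $j$, the marginal of the Gibbs measure on $(\sigma_1,\dots,\sigma_j)$ converges in distribution to $G_j$.

For $\mathcal S=\{\pm1\}$, $J>0$ and $J_0=0$, the measure $\mu$ is the Parisi measure.
\end{theorem}

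Since the sites are exchangeable, (ii) determines the limits of all joint moments of the multi-overlaps $N^{-1}\sum_i\sigma_i^{l_1}\cdots\sigma_i^{l_k}$. These therefore have the same joint limit law in the two models, including their signs.

To state the second result, denote the effective couplings and their moment differences by
\[
X=\beta\sqrt{\frac{p!}{2d}}K_e\tilde J_e,\qquad Y=\beta\sqrt{\frac{p!}{2N^{p-1}}}J_e,\qquad \delta_k=\frac{N^{p-1}}{p!}(\E X^k-\E Y^k).
\]
Let $A_k$ be the expectation of the $k$th cumulant of $s_1\cdots s_p$ under $G_p$.

\begin{theorem}\label{corr}
Assume (\ref{assume}), (U), and $\sup_N\E|\tilde J|^{k_0+1}<\infty$ for some integer $k_0\ge2$. Then
\begin{equation}
-\beta(f_{\dMF,N}-f_{\MF,N})=\sum_{k=1}^{k_0}\frac{\delta_k}{k!}\big(A_k+o(1)\big)+O\big(d^{-(k_0-1)/2}\big).\label{expansion}
\end{equation}
\end{theorem}

\begin{remark}\label{generic}
Appendix A proves (U) in the following cases, for all $p$, $\beta$ and $J$.

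(a) Ising spins in any field, for $J_0=0$ and for all but countably many other $J_0$.

(b) Any $\mathcal S$, $J_0$ and $V_0$, with $V(s)=V_0(s)+hs+\kappa s^2$, for almost every $(h,\kappa)$.

(c) Symmetric models with $V(s)=V_0(s)+\kappa s^2$, for almost every $(\kappa,J_0)$.
\end{remark}

\begin{remark}
Take Ising spins, and let $\tilde J$ have a fixed symmetric law with variance one and finite fifth absolute moment. Put $Q_k=\E(\sum_sG_p(s)s_1\cdots s_p)^k$. Then $A_4=-2(1-4Q_2+3Q_4)$, and Eq.~(\ref{expansion}) with $k_0=4$ reads
\begin{equation}
f_{\dMF,N}-f_{\MF,N}=\frac{\beta^3p!}{48d}(\E\tilde J^4-3\theta)(1-4Q_2+3Q_4)+o(d^{-1}).\label{ising}
\end{equation}
For the ferromagnet, the difference is $-\beta p!(1-\theta)(\bar q^{\,p}-m^{2p})/(8d)+o(d^{-1})$.
\end{remark}

\section{Proof of Theorem 1}
Several ingredients come from earlier work. Gaussian disorder conditioned on a replica is strongly log-concave; see Ref.~\cite[Secs.~1.3 and 1.4]{ALMP} and the references there, also for the use of this fact together with permutation symmetry. One-site cavity arguments were used to obtain Ghirlanda--Guerra identities in Refs.~\cite{AL,ALMP}, in the latter by conditioning on a strong field. Section III E adapts Panchenko's duplication argument~\cite{Ultra}, and Sec.~III F is the usual cavity computation of spin distributions~\cite{Spins,YTC}. The new steps are the two-stage construction in Sec.~III B and its transfer to non-Gaussian couplings in Sec.~III C.

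Throughout, $C$ denotes constants independent of $N$, and $|\cdot|$ is the Euclidean norm.

\subsection{Replacement of the couplings}
Consider Gibbs weights of the form
\begin{equation}
\exp\Big(\sum_eW_e\sigma_e+\sum_iV(\sigma_i)+\sqrt{\eta_N}H'(\sigma)\Big),\qquad H'=\sqrt{\frac{p'!}{N^{p'-1}}}\sum_{|e'|=p'}g'_{e'}\sigma_{e'} .\label{general}
\end{equation}
The $W_e$ are i.i.d.\ copies of $W=W_N$, the integer $p'\ge2$ is even, and the $g'_{e'}$ are independent standard Gaussians. We call such a sequence of models \emph{admissible} if $\eta_N\to0$ and
\begin{equation}
|\E W-\E Y|+|\E W^2-\E Y^2|+\E\min(W^2,|W|^3)=o(N^{1-p}).\label{adm}
\end{equation}
The diluted and mean-field models are admissible, with $\eta_N=0$ and $W=X$ or $Y$. The term $H'$ is used only to identify $\mu$.

Set $\bar W=W-\E Y$ and $v=\operatorname{Var}Y$. Taylor expansion at zero and Eq.~(\ref{adm}) give
\begin{align}
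\E F(W)-\E F(Y)&=o(N^{1-p}),\label{swap}\\
\E\bar WF(W)-v\,\E F'(W)&=o(N^{1-p}).\label{ibp}
\end{align}
The first estimate is uniform over $|F'|,|F''|,|F'''|\le C$, and the second over $|F|,|F'|,|F''|\le C$. We may thus replace $O(N^{p-1})$ couplings by Gaussian ones at cost $o(1)$, and all of them at cost $o(N)$.

For a nonnegative function $F=F_N$ of $\sigma$ and $(W_e)$, let
\[
\mathcal L(F,\lambda)=\limsup_{N\to\infty}\frac1{\lambda N}\E\log\av{e^{\lambda NF}},\qquad\lambda>0 .
\]
Jensen's inequality gives $\limsup\E\av F\le\mathcal L(F,\lambda)$. Since $\E\max_\sigma|H'|\le CN$, setting $\eta_N=0$ does not change $\mathcal L$. We call $F$ \emph{negligible} if $\mathcal L_{\MF}(F,\lambda)\to0$ as $\lambda\downarrow0$. Constant multiples, sums and square roots of negligible functions are negligible, by the Cauchy--Schwarz inequality and $\sqrt x\le\epsilon+x/\epsilon$.

Let $D$ be the distance from $L(\sigma)$ to the set of phases. By Eq.~(\ref{chen}), $\mathcal L_{\MF}(D,\lambda)\le D(\pi_\lambda)$, where $\pi_\lambda$ maximizes $\mathcal E+\lambda D$. Upper semicontinuity of $\mathcal E$ gives $D(\pi_\lambda)\to0$, so $D$ is negligible. Equation (\ref{swap}) gives $\mathcal L(D,\lambda)=\mathcal L_{\MF}(D,\lambda)$. Hence
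\begin{equation}
\E\av D\to0\quad\text{in every admissible model}.\label{D}
\end{equation}
We assume $J>0$ until Sec.~III F.

\subsection{Functions of one replica that detect the overlap}
Choose disjoint blocks of sites $I_0,I_1,I_2,I_3,B_1,\dots,B_{p-2}$, each of size $n=\lfloor N/(p+2)\rfloor$. Note that $vn^{p-1}$ has a positive limit. For a block $B$, let $\sigma|_B\in\mathbb R^N$ equal $\sigma$ on $B$ and zero elsewhere, and put $R_B(\sigma,\sigma')=n^{-1}\sigma|_B\cdot\sigma'$. The sites are exchangeable under $\E\av\cdot$, so
\begin{equation}
\E\av{|R_B(\sigma^l,\sigma^{l'})-R_{ll'}|}\to0 .\label{block}
\end{equation}
With $\mathbf e_i$ the $i$th coordinate vector, define
\[
T(x^1,\dots,x^p)=\sum_{i_1,\dots,i_p\ \mathrm{distinct}}\bar W_{\{i_1,\dots,i_p\}}x^1_{i_1}\cdots x^p_{i_p},\qquad z_i(w)=T(\mathbf e_i,w,\sigma|_{B_1},\dots,\sigma|_{B_{p-2}}).
\]
Let $s_+=\max\mathcal S$, $s_-=\min\mathcal S$, $\Delta=s_+-s_-$, and $\chi(t)=\min(1,\max(0,t))$.

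Fix $c\in\mathbb R$ and thresholds $x_1,x_2>0$. For $a=1$ and then $a=2$, define the following functions of $\sigma$ and the couplings:
\begin{equation}
\begin{gathered}
w^1=\sigma|_{I_0},\qquad w^2=\sigma|_{I_0}-c\,u^1,\qquad y_i^{a,\pm}=\chi\big(\pm z_i(w^a)-x_a\big)\,\mathbf 1\{i\in I_a\},\\
M_a^\pm=\frac1n\sum_iy_i^{a,\pm},\qquad \bar M_a^\pm=\E\av{M_a^\pm}_{\MF},\qquad u^a=\frac1\Delta\Big(\frac{y^{a,+}}{\bar M_a^+}-\frac{y^{a,-}}{\bar M_a^-}\Big).
\end{gathered}\label{net}
\end{equation}
The vector $w^a$ involves no spin in $I_a$ and no coupling that meets $I_a$. In the symmetric case, induction on $a$ shows that the flip $\sigma\mapsto-\sigma$ exchanges $y^{a,+}$ and $y^{a,-}$, that $\bar M_a^+=\bar M_a^-$, and that $u^a$ is odd. Put
\[
r_a=r_a(\sigma^1,\sigma^2)=\frac{w^a(\sigma^1)\cdot\sigma^2}{n}\prod_{j=1}^{p-2}R_{B_j}(\sigma^1,\sigma^2).
\]
The next lemma shows that, at the sites selected by the first replica, the spins of the second replica reveal the sign of $r_a$.

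\begin{lemma}\label{probe}
Let $a\in\{1,2\}$.

(a) $\liminf_N\bar M_a^\pm>0$. In particular, the entries of $u^a$ are bounded uniformly in $N$.

(b) For every $\epsilon>0$ there are $C,\delta>0$, independent of $x_a$, such that in every admissible model and for $i\in I_a$,
\[
\E\av{y_i^{a,\pm}(\sigma^1)\,\mathbf 1\{|r_a|\ge\epsilon,\ \sigma_i^2\ne s_{\pm\sgn r_a}\}}\le Ce^{-\delta x_a}\,\E\av{M_a^\pm}+o(1).
\]
\end{lemma}

\begin{proof}
We treat $a=1$ before $a=2$, so we may assume that the entries of $w^a$ are bounded by a constant $C_w$ independent of $x_a$. Approximate $\chi$ uniformly by smooth functions with bounded derivatives. By Eq.~(\ref{swap}), replacing the couplings that contain $i$ by copies of $Y$ changes the left side of (b), and $\E\av{y_i^{a,\pm}}=\E\av{M_a^\pm}$, by $o(1)$. We make this replacement.

Write $\sigma=(\rho,\sigma_i)$, and let $\av\cdot'$ be the Gibbs average over $\rho$ with all terms containing $i$ removed. The removed terms are $V(\sigma_i)+\sigma_i\phi(\rho)$, where $\phi$ is a Gaussian field with bounded mean and variance, independent of the remaining disorder.

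Fix the remaining disorder and $\rho^1,\rho^2$. Then $z=z_i(w^a(\rho^1))$ is a centered Gaussian variable with
\[
\omega:=\operatorname{Var}z=v|w^a|^2\prod_j\big|\rho^1|_{B_j}\big|^2\le2C_w^2vn^{p-1},\qquad \operatorname{Cov}(z,\phi(\rho))=vn^{p-1}r_a(\rho^1,\rho).
\]
If $\omega=0$, then $y_i^{a,\pm}=0$. Otherwise write $\phi=\bar\phi+\tilde\phi$, with $\bar\phi(\rho)=z\,vn^{p-1}r_a(\rho^1,\rho)/\omega$. The field $\tilde\phi$ is independent of $z$. It has the same mean as $\phi$ and no larger variance.

Let $k(t)=\sum_se^{V(s)+st}$, so that $e^{-|t'|}\le k(t+t')/k(t)\le e^{|t'|}$. Given $z$, the weight of the event $\sigma_i^2=s$ is $\E_{\tilde\phi}\Gamma_s(\phi)$, where
\[
\Gamma_s(\phi)=\frac{k(\phi(\rho^1))\,e^{V(s)+s\phi(\rho^2)}}{(\av{k(\phi)}')^2}.
\]
Let $\av\cdot''$ be $\av\cdot'$ reweighted by $k(\bar\phi)$; it does not depend on $\tilde\phi$. By Jensen's inequality, $\Gamma_s(\phi)/\Gamma_s(\bar\phi)$ lies between $\Xi^{-1}$ and
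\[
\Xi=e^{|\tilde\phi(\rho^1)|+|\tilde\phi(\rho^2)|}\av{e^{2|\tilde\phi|}}'' .
\]
Since $\E_{\tilde\phi}\Xi\le C$, we obtain
\begin{equation}
C^{-1}\Gamma_s(\bar\phi)\le\E_{\tilde\phi}\Gamma_s(\phi)\le C\,\Gamma_s(\bar\phi).\label{ratio}
\end{equation}

If $\pm z\ge x_a$ and $|r_a|\ge\epsilon$, then $\bar\phi(\rho^2)$ has sign $\pm\sgn r_a$ and modulus at least $x_a\epsilon/(2C_w^2)$. By Eq.~(\ref{ratio}), the conditional probability of $\sigma_i^2\ne s_{\pm\sgn r_a}$ is then at most $Ce^{-\delta x_a}$. This proves (b).

Without conditioning on $z$, Eq.~(\ref{ratio}) holds with $\bar\phi=0$. Every spin value therefore has probability bounded below, and $\bar q>0$. By Eqs.~(\ref{D}) and (\ref{block}), $\omega$ exceeds a positive constant with probability tending to one. On that event $|\bar\phi|\le C|z|$. By Eq.~(\ref{ratio}), the conditional density of $z$ under $\E\av\cdot$ is then proportional to the $\mathcal N(0,\omega)$ density times a factor between $e^{-C(1+|z|)}$ and $e^{C(1+|z|)}$. Hence each event $\pm z\ge x_a+1$ has probability bounded below, which proves (a).
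\end{proof}

Finally, define
\begin{equation}
\begin{gathered}
Q(\sigma,\sigma')=\frac{u^2(\sigma)\cdot\sigma'}{n}\,R_{I_3}(\sigma,\sigma')\prod_{j=1}^{p-2}R_{B_j}(\sigma,\sigma'),\\
\Phi(\sigma)=Q(\sigma,\sigma)-\frac1{vn^p}\sum_{i\in I_3}\sigma_iz_i(u^2).
\end{gathered}\label{Phi}
\end{equation}
In the symmetric case $\Phi$ is even.

\subsection{Concentration}
\begin{lemma}\label{conc}
Let $\Theta$ be $\Phi$ or $M_a^++M_a^-$. If the model is not symmetric, $\Theta$ may also be $M_a^+$ or $M_a^-$. Then, in every admissible model,
\[
\E\av{|\Theta-\E\av\Theta_{\MF}|}\to0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the mean-field model.} Write $\bar W_e=\sqrt v\,g_e$. Let $\Omega$ be the set of $g$ for which $|T(x^1,\dots,x^p)|\le C_0N^{1-p/2}$ for all unit vectors $x^1,\dots,x^p$. This set is closed, convex and invariant under permutations of the sites. A union bound over a net gives $\Pr[g\notin\Omega]\le e^{-N}$ if $C_0$ is large.

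For $g\in\Omega$ and $w$ with bounded entries, the vector $z(w)$ has norm at most $C\sqrt N$ and is $C$-Lipschitz in $(w,\sigma,g)$. Following Eqs.~(\ref{net}) and (\ref{Phi}), we find that for $g,g'\in\Omega$
\begin{equation}
|\Theta|\le C,\qquad|\Theta(\sigma,g)-\Theta(\sigma',g')|\le CN^{-1/2}(|\sigma-\sigma'|+|g-g'|).\label{lip}
\end{equation}
Let $\hat\Theta$ be $\Theta$ evaluated at the Euclidean projection of $g$ onto $\Omega$. It satisfies Eq.~(\ref{lip}) for all $g,g'$. Since $|\Theta|\le C(1+|g|)$, we have $\E\max_\sigma|\Theta-\hat\Theta|\to0$.

Under $\E\av\cdot_{\MF}$, the conditional law $\nu_\sigma$ of $g$ given $\sigma$ has density proportional to
\[
\exp\Big(-\frac{|g|^2}2+\sqrt v\sum_eg_e\sigma_e-\log Z(g)\Big).
\]
As $\log Z$ is convex, $\nu_\sigma$ and all its linear tilts satisfy the Poincar\'e and concentration inequalities with the constants of the standard Gaussian measure~\cite{BGL}. Put $\bar\Theta(\sigma)=\int\hat\Theta(\sigma,g)\,\nu_\sigma(\mathrm dg)$. Then $\E\av{e^{\lambda N|\hat\Theta-\bar\Theta|}}_{\MF}\le2e^{C\lambda^2N}$, so $|\hat\Theta-\bar\Theta|$ is negligible.

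Next, interpolate linearly between the exponents of $\nu_{\sigma'}$ and $\nu_\sigma$. The derivative of the mean of $\hat\Theta(\sigma,\cdot)$ is its covariance with $\sqrt v\sum_eg_e(\sigma_e-\sigma'_e)$. Since $v\sum_e(\sigma_e-\sigma_e')^2\le C|\sigma-\sigma'|^2$, the Poincar\'e inequality and Eq.~(\ref{lip}) give
\[
|\bar\Theta(\sigma)-\bar\Theta(\sigma')|\le CN^{-1/2}|\sigma-\sigma'|.
\]
The function $\bar\Theta$ is invariant under permutations within each block, and under the flip in the symmetric case. Choose $\sigma^*$ whose empirical distribution in every block is within $C/n$ of $\pi$, and let $\Theta_N^*=\bar\Theta(\sigma^*)$. It follows that
\[
|\bar\Theta(\sigma)-\Theta_N^*|\le C(D+D'+1/N)^{1/2},
\]
where $D'$ is the largest distance between $L(\sigma)$ and the empirical distribution of a block. Given $L(\sigma)$, the configuration is uniformly distributed under $\E\av\cdot_{\MF}$. Hoeffding's inequality for sampling without replacement gives $\E\av{e^{\lambda ND'}}_{\MF}\le Ce^{C\lambda^2N}$, so $D'$ is negligible. Hence $|\Theta-\Theta_N^*|$ is negligible.

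\emph{Step 2: a max--min representation.} We cannot apply Eq.~(\ref{swap}) directly, because the derivatives of $N\Theta$ in the couplings are unbounded. Regard $y=(y_i^{a,\pm})\in[0,1]^{4n}$ as a free variable. Define $u^a(y)$, $w^a(y)$ and $\Theta(y)$ from it by Eqs.~(\ref{net}) and (\ref{Phi}), keeping the constants $\bar M_a^\pm$. For $\Lambda>0$ put
\begin{gather*}
\Upsilon(y,\tilde y)=\frac1n\sum_{a,\pm}\sum_{i\in I_a}\Big[\tilde y_i^{a,\pm}\big(\pm z_i(w^a(y))-x_a\big)-\tfrac12(\tilde y_i^{a,\pm})^2\Big],\\
F_\Lambda=\max_y\min_{\tilde y}\Big\{|\Theta(y)-\Theta_N^*|-\Lambda\big[\Upsilon(y,\tilde y)-\Upsilon(y,y)\big]\Big\},
\end{gather*}
where both variables range over $[0,1]^{4n}$. The maximizer $b(y)$ of $\Upsilon(y,\cdot)$ has entries $\chi(\pm z_i(w^a(y))-x_a)$. By strong concavity,
\[
\Upsilon(y,b(y))-\Upsilon(y,y)\ge\frac{|y-b(y)|^2}{2n}.
\]
The vector $y^*$ defined by Eq.~(\ref{net}) satisfies $b(y^*)=y^*$. Therefore
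\begin{equation}
|\Theta-\Theta_N^*|\le F_\Lambda\quad\text{for all couplings}.\label{lower}
\end{equation}

The components of $b(y)$ with $a=1$ equal those of $y^*$. On $\Omega$, its components with $a=2$ are $C$-Lipschitz functions of the components of $y$ with $a=1$. Hence $|y-y^*|\le C|y-b(y)|$ on $\Omega$. There we also have $|\Theta(y)-\Theta|\le Cn^{-1/2}|y-y^*|$. Maximizing over the value of $|y-b(y)|$ gives
\begin{equation}
F_\Lambda\le|\Theta-\Theta_N^*|+C/\Lambda\quad\text{on }\Omega,\label{upper}
\end{equation}
with $C$ independent of $\Lambda$. Outside $\Omega$, the choice $\tilde y=y$ gives $F_\Lambda\le C(1+|g|)$.

\emph{Step 3: transfer.} We claim that $\mathcal L(F_\Lambda,\lambda)=\mathcal L_{\MF}(F_\Lambda,\lambda)$ for fixed $\Lambda$ and $\lambda$. Let $\|T\|$ be the maximum of $|T|$ over vectors in $[-1,1]^N$. It is attained at one of the $2^{pN}$ choices of vertices. Symmetrization and Hoeffding's inequality give
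\[
\E\|T\|\le N^p|\E\bar W|+C\sqrt N\,(N^p\E W^2)^{1/2}\le CN .
\]
Restricting $y$ and $\tilde y$ to a grid of mesh $\epsilon$ changes $F_\Lambda$ by at most $C\epsilon(1+\|T\|/N)$, uniformly in $\sigma$.

Write the absolute value in $F_\Lambda$ as a maximum over a sign, and include that sign in the outer maximum. The expression in braces is then affine in each $W_e$, with slope $O(1/N)$. Replace the maximum and the minimum by $\pm(AN)^{-1}\log\sum e^{\pm AN(\cdot)}$. This costs at most $C\log(2/\epsilon)/A$.

The operation $\log\sum\exp$ preserves uniform boundedness of the first three derivatives, whatever the number of terms. After the two modifications, the logarithm of the partition function tilted by $e^{\lambda NF_\Lambda}$ therefore has its first three derivatives in each $W_e$ bounded uniformly in $N$. The same is true without the tilt. By Eq.~(\ref{swap}), replacing all couplings by copies of $Y$ changes both expectations by $o(N)$. Letting $N\to\infty$, then $A\to\infty$, then $\epsilon\to0$ proves the claim.

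Together with Eqs.~(\ref{lower}) and (\ref{upper}), the claim gives
\[
\limsup_N\E\av{|\Theta-\Theta_N^*|}\le\mathcal L_{\MF}(|\Theta-\Theta_N^*|,\lambda)+C/\Lambda .
\]
The right side vanishes as $\lambda\downarrow0$ and $\Lambda\to\infty$. In the mean-field model this also shows that $\E\av\Theta_{\MF}-\Theta_N^*\to0$.
\end{proof}

\subsection{Ghirlanda--Guerra identities}
\begin{lemma}\label{gg}
Let $\psi$ be a continuous even function, and let $f$ be a function of $\sigma^1,\dots,\sigma^k$ with $|f|\le1$. In every admissible model,
\begin{gather}
k\,\E\av{f\psi(R_{1,k+1})}=\E\av f\,\E\av{\psi(R_{12})}+\sum_{l=2}^k\E\av{f\psi(R_{1l})}+o(1),\label{GG}\\
\E\av{\psi(R_{12})}=\E\av{\psi(R_{12})}_{\MF}+o(1).\label{same}
\end{gather}
\end{lemma}

\begin{proof}
Write $Q_{1l}=Q(\sigma^1,\sigma^l)$. The sum in Eq.~(\ref{Phi}) is linear in $n^p$ couplings that meet $I_3$, and $u^2$ does not depend on them. Applying Eq.~(\ref{ibp}) to each of these couplings gives
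\[
\E\av{f\Phi(\sigma^1)}=\E\Big\langle f\Big(kQ_{1,k+1}-\sum_{l=2}^kQ_{1l}\Big)\Big\rangle+o(1).
\]
In particular $\E\av\Phi=\E\av{Q_{12}}+o(1)$. By Lemma~\ref{conc}, Eqs.~(\ref{GG}) and (\ref{same}) hold with $Q_{1l}$ in place of $\psi(R_{1l})$. It remains to identify $Q_{12}$.

Given $\epsilon>0$, we can choose $x_1$ and then $x_2$ so large that, in every admissible model and for $a=1,2$,
\begin{equation}
\limsup_N\E\Big\langle\Big|\frac{u^a(\sigma^1)\cdot\sigma^2}{n}-\sgn r_a\Big|\,\mathbf 1\{|r_a|\ge\epsilon\}\Big\rangle\le\epsilon .\label{sign}
\end{equation}
Indeed, $M_a^+/\bar M_a^++M_a^-/\bar M_a^-\to2$ in $L^1$ by Lemmas~\ref{probe}(a) and \ref{conc}. By Lemma~\ref{probe}(b), replacing $\sigma_i^2$ by $s_{\pm\sgn r_a}$ in the terms containing $y_i^{a,\pm}$ therefore costs at most $Ce^{-\delta x_a}+o(1)$. After this replacement, the normalized scalar product is
\[
\Delta^{-1}\big(s_{\sgn r_a}M_a^+/\bar M_a^+-s_{-\sgn r_a}M_a^-/\bar M_a^-\big).
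\]
By Lemma~\ref{conc}, this differs from $\sgn r_a$ by $o(1)$ in $L^1$. In the symmetric case only $M_a^++M_a^-$ enters, because $s_-=-s_+$ and $\bar M_a^+=\bar M_a^-$.

Pass to a subsequence along which the law of $|R|$, where $R=R_{12}$, converges in both the given model and the mean-field model. Take $c\ne0$ such that $|c|$ is not an atom of either limit. By Eq.~(\ref{block}), up to errors that vanish in $L^1$,
\[
r_1=R^{p-1},\qquad r_2=R^{p-2}\Big(R-c\,\frac{u^1(\sigma^1)\cdot\sigma^2}n\Big),\qquad Q_{12}=R^{p-1}\frac{u^2(\sigma^1)\cdot\sigma^2}n .
\]
Fix $\tau>0$ and consider the event that $|R|\ge\tau$ and $\big||R|-|c|\big|\ge\tau$. For $\epsilon$ small in terms of $\tau$ and $c$, apply Eq.~(\ref{sign}) and Markov's inequality for $a=1$ and then $a=2$. On this event, outside a set of probability $2\sqrt\epsilon+o(1)$, the value of $Q_{12}$ is within $2\sqrt\epsilon$ of
\[
\psi_c(R):=R^{p-1}\sgn\big[R^{p-2}\big(R-c(\sgn R)^{p-1}\big)\big]=|R|^{p-1}\sgn\big(|R|-c(\sgn R)^p\big).
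\]
Moreover, $n^{-1}\sum_i|u_i^2|\to2/\Delta$ in $L^1$. Thus, for every $\epsilon$, we have $|Q_{12}|\le2|R|^{p-1}/\Delta$ up to an error that vanishes in $L^1$. This bound controls the remaining events. Letting $\epsilon\to0$ and then $\tau\to0$, we obtain in both models
\[
\lim_{\epsilon\to0}\limsup_N\E\av{|Q_{12}-\psi_c(R_{12})|}=0 .
\]

Equations (\ref{GG}) and (\ref{same}) therefore hold for $\psi_c$. For a dense set of $c>0$ they hold for
\[
\psi_c(q)+\psi_{-c}(q)=|q|^{p-1}\big(1+\sgn(|q|-c)\big).
\]
They also hold for constants. Linear combinations of these functions approximate every continuous even function on $[-1,1]$ uniformly. Every subsequence has a further subsequence of the kind used above, so the lemma follows.
\end{proof}

\subsection{Limit of the overlap array}
We first show that the law of $|R_{12}|$ converges. Let $P_N(\eta)$ be $N^{-1}\E\log Z$ for the weights (\ref{general}) with $W=Y$ and $\eta_N=\eta$. Gaussian integration by parts gives
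\[
P_N'(\eta)=\tfrac12\E\av{R_{11}^{p'}-R_{12}^{p'}}+O(1/N).
\]
By Eqs.~(\ref{D}) and (\ref{same}), $P_N'(\eta_N)-P_N'(0)\to0$ for every sequence $\eta_N\to0$. A diagonal argument yields
\[
\lim_{\eta\downarrow0}\limsup_N\Big|\frac{P_N(\eta)-P_N(0)}\eta-P_N'(0)\Big|=0 .
\]
The limit $P(\eta)=\lim_NP_N(\eta)$ exists by Eq.~(\ref{chen}) for mixtures. Hence the right derivative $P'(0+)$ exists and $P_N'(0)\to P'(0+)$. All even moments of $R_{12}$ thus converge. By Eq.~(\ref{same}), the law of $|R_{12}|$ has the same limit $\mu$ in all admissible models.

For Ising spins with $J_0=0$, $P(\eta)$ is the minimum of the Parisi functional of $\xi(q)+\eta q^{p'}$. The minimizer $\mu_\eta$ is unique~\cite{Unique}, and $P'(\eta)=\frac12(1-\int q^{p'}\mathrm d\mu_\eta)$ for $\eta>0$~\cite[Theorem 3.7]{Book}. Continuity of the functional and uniqueness give $\mu_\eta\to\mu_0$ as $\eta\downarrow0$. Hence $\mu=\mu_0$.

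Now take any subsequential limit in law of $(R_{ll'},m_l)_{l,l'\ge1}$ in an admissible model. By Eq.~(\ref{D}), $R_{ll}=\bar q$ and $|m_l|=|m|$. If the model is not symmetric, then $m_l=m$.

\begin{lemma}\label{signs}
Almost surely there are signs $\varepsilon_l$ such that $R_{ll'}=\varepsilon_l\varepsilon_{l'}|R_{ll'}|$ and $m_l=\varepsilon_lm$ for all $l,l'$.
\end{lemma}

\begin{proof}
We follow Ref.~\cite{Ultra}, keeping track of signs. Apply the Dovbysh--Sudakov representation~\cite[Theorem 1.7]{Book} to $R_{ll'}+(1+m_l)\mathbf 1\{l=l'\}$. The replicas become i.i.d.\ samples from a random measure, with $m_l$ and the off-diagonal overlaps given by functions of the samples. In the limit, Eq.~(\ref{GG}) is exact. It extends to bounded measurable even $\psi$, and to bounded measurable functions $f$ of the signed overlaps and magnetizations of $k$ replicas.

Write $\psi_l=\psi(R_{1l})$ and $\bar\psi=\E\av{\psi_2}$, and let $Z_t$ be the average of $e^{t\psi_{k+1}}$ over replica $k+1$ alone. Then
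\begin{equation}
\E\av f=\E\Big\langle f\,\frac{\exp\big(t\bar\psi+t\sum_{l=2}^k\psi_l\big)}{Z_t^k}\Big\rangle\qquad(t\in\mathbb R).\label{inv}
\end{equation}
To see this, differentiate the right side in $t$. The result has the same form, with $k+1$ replicas and with $f$ replaced by $f\,(\bar\psi+\sum_{l=2}^k\psi_l-k\psi_{k+1})$. By induction and Eq.~(\ref{GG}), all derivatives vanish at $t=0$. The right side is analytic in a strip around the real axis, so it is constant.

Let $\mathcal A_k$ be the support of the law of $(R_{ll'},m_l)_{l,l'\le k}$, where $k\ge2$. Take a point of $\mathcal A_k$ whose off-diagonal overlaps have modulus at most $a$. We claim that it extends to a point of $\mathcal A_{k+1}$ with
\[
m_{k+1}=m_1,\qquad R_{l,k+1}=R_{l1}\quad(2\le l\le k),\qquad|R_{1,k+1}|\le a .
\]
Let $f$ be the indicator that all entries are at distance less than $\epsilon$ from the given ones, and let $\psi(q)=\mathbf 1\{|q|\ge a+\epsilon\}$. Then $\E\av f>0$, and so $\bar\psi<1$. Given replicas $2,\dots,k$, let $B$ be the set of values of replica $1$ for which $f=1$, and let $b$ be its mass.

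Suppose that, almost surely, two independent samples that fall in $B$ have absolute overlap at least $a+\epsilon$. For $t>0$, on $\{f=1\}$ we then have $Z_t^k\ge Z_t\ge be^t$ and $\psi_2=\dots=\psi_k=0$. Integrating over replica $1$ in Eq.~(\ref{inv}) gives $\E\av f\le e^{-t(1-\bar\psi)}$, which is false for large $t$. The supposition therefore fails for every $\epsilon$, and the claim follows by compactness.

Start from a point of $\mathcal A_2$ or $\mathcal A_3$ at which $a=|R_{12}|>0$ is the largest off-diagonal modulus, and let $\varepsilon=\sgn R_{12}$. Using the claim and exchangeability repeatedly, enlarge replicas $1$ and $2$ to groups of $M$ copies each. The resulting overlaps and magnetizations are inner products of vectors of norm at most one, the magnetizations being inner products with a unit vector. This is true for finite $N$ and is a closed condition. The barycenters $\bar x_1,\bar x_2$ of the two groups satisfy
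\[
|\bar x_1-\varepsilon\bar x_2|^2\le2(a+1/M)-2a=2/M .
\]
Letting $M\to\infty$, we find $m_1=\varepsilon m_2$ and, in the case of three replicas, $R_{13}=\varepsilon R_{23}$.

If $m\ne0$, the first relation shows that $\varepsilon_l=m_l/m$ has the required properties. Suppose $m=0$. The second relation shows that $R_{ll'}\ne0$ is an equivalence relation, and that the product of the three overlaps of any triple in one class is positive. We then take $\varepsilon_l=\sgn R_{ll_0}$, where $l_0$ is the least index in the class of $l$.
\end{proof}

By Lemma~\ref{signs}, the array $(|R_{ll'}|)$ is positive semidefinite. It is exchangeable, satisfies the Ghirlanda--Guerra identities, and has one-overlap law $\mu$. The characterization recalled in Sec.~II proves (i) for every admissible model.

\subsection{Marginals of the Gibbs measure}
We now allow $J=0$, and prove (ii) for every admissible model with $\eta_N=0$. It suffices to consider expectations of polynomials in the marginal on $\{1,\dots,j\}$. These polynomials have bounded derivatives in each coupling.

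Delete the $O(N^{p-2})$ couplings that contain at least two of the sites $1,\dots,j$. Each deletion costs $O(|\E W|+\E W^2)=O(N^{1-p})$. Then replace the couplings that contain exactly one of these sites by copies of $Y$, at total cost $o(1)$. The marginal is now proportional to
\[
\av{F_s(\phi_1(\rho),\dots,\phi_j(\rho))}',\qquad F_s(x)=\exp\sum_{i=1}^j\big(V(s_i)+s_ix_i\big).
\]
Here $\av\cdot'$ refers to the other $N-j$ spins, which again form an admissible model. The $\phi_i$ are independent Gaussian fields, independent of $\av\cdot'$. Up to $O(1/N)$, their means at $\rho^l$ are $p\beta J_0m_l^{p-1}/2$ and their covariances are $\xi'(R_{ll'})$. In the symmetric case, invariance under $\rho\mapsto-\rho$ allows us to replace $F_s$ by the even function $(F_s+F_{-s})/2$.

Truncating $F_s$ at height $M$ changes $\av{F_s}'$ by at most $C/M$ in $L^1$. Each joint moment of the truncated averages is the $\E\av\cdot'$-expectation of a bounded continuous function of these means and covariances. In any subsequential limit, Lemma~\ref{signs} allows us to replace the means by $h_0$ and the covariances by $\xi'(|R_{ll'}|)$, for the following reasons.
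\begin{itemize}
\item If $p$ is odd, then $\varepsilon_l^{p-1}=1$.
\item If $p$ is even and the model is not symmetric, then $m_l=m\ne0$, so $\varepsilon_l=1$.
\item If the model is symmetric, $\varepsilon_l$ multiplies all the fields of replica $l$, and the integrand is even.
\end{itemize}
When $J=0$, the covariances vanish and Eq.~(\ref{D}) alone justifies the replacement.

By (i), the limiting moments are those obtained by averaging the truncated $F_s$ at the fields
\[
h_0+\zeta_i(\gamma)+\big(\xi'(\bar q)-\xi'(q_*)\big)^{1/2}t_i
\]
over $\gamma\sim\mathfrak R$ and over independent standard Gaussians $t_i$. Removing the truncation and integrating out the $t_i$, we see that $(\av{F_s}')_s$ converges in distribution to the right side of Eq.~(\ref{Gj}), symmetrized where appropriate. The limit has positive entries, so the normalized vectors converge too. This completes the proof of Theorem~\ref{main}. \qed

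\section{Proof of Theorem 2}
As in Ref.~\cite{OO}, we interpolate between the two laws of the couplings. Let $W$ have the law of $X$ with probability $t$ and that of $Y$ with probability $1-t$, and take $\eta_N=0$. This model is admissible for every $t\in[0,1]$. Fix $e=\{1,\dots,p\}$ and put
\[
\Psi_{N,t}(x)=\E\log\av{e^{x\sigma_e}}_{t,\,W_e=0}.
\]
Differentiating the product law of the couplings in $t$ gives the exact formula
\[
-\beta(f_{\dMF,N}-f_{\MF,N})=\frac1N\binom Np\int_0^1\E\big[\Psi_{N,t}(X)-\Psi_{N,t}(Y)\big]\,\mathrm dt .
\]

The $k$th derivative of $\Psi_{N,t}$ is an expected $k$th cumulant of $\sigma_e\in[-1,1]$, so it is bounded by a constant depending only on $k$. At $x=0$ it is the expectation of a polynomial in the marginal on $e$. Restoring $W_e$ changes this expectation by $O(\E|W|)=o(1)$. Section III F therefore gives $\Psi_{N,t}^{(k)}(0)\to A_k$ for every $t$.

Expand $\Psi_{N,t}$ to order $k_0$. The remainder contributes at most
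\[
CN^{p-1}\big(\E|X|^{k_0+1}+\E|Y|^{k_0+1}\big)\le Cd^{-(k_0-1)/2},
\]
where we used $d\le N^{p-1}$. Since $N^{-1}\binom Np=(1+o(1))N^{p-1}/p!$, dominated convergence in $t$ yields Eq.~(\ref{expansion}). \qed

\section{Discussions}
Under condition (U), nonsparse dilution preserves the overlap distribution, ultrametricity and the spin distributions of the mean-field model. In particular, for diluted Ising $p$-spin glasses with $J_0=0$ and $J>0$, the law of the absolute overlap converges to the Parisi measure at every positive temperature and in every field. Because $d$ may diverge arbitrarily slowly, a diagonal argument gives the same limits for the Viana--Bray model when $N\to\infty$ is taken first, along any subsequence, and $d\to\infty$ afterwards.

For $p=2$, $\theta\to0$ and $\pm1$ couplings, Eq.~(\ref{ising}) has the form of the replica expansion of Refs.~\cite{DG,PT,BP}. Theorem~\ref{corr} compares systems of equal size, so it also applies in the dense regime. For $p=2$ and fixed $\theta$, Eq.~(\ref{ising}) shows that $\E\log Z_{\dMF}-\E\log Z_{\MF}$ converges, without normalization, to $-\beta^4(\E\tilde J^4/\theta-3)(1-4Q_2+3Q_4)/24$.

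The results have three limitations. First, the equality of limiting free energies in Ref.~\cite{OO} does not need (U), whereas our theorems use it. We expect that some uniqueness assumption is necessary, since at a first-order transition a small correction to the free energy can select a phase. The requirement $m\ne0$ is used only to fix signs in Sec.~III F and may be removable. Second, Theorem~\ref{main} gives no rate. Consequently, if the coefficient $A_k$ of the largest $\delta_k$ vanishes, Theorem~\ref{corr} gives only an upper bound. Third, the estimates are not uniform in $\beta$, so they do not cover zero temperature.

\appendix
\section{Verification of condition (U)}
We prove Remark~\ref{generic}. The function $\mathcal E$ is the sum of the concave function $\inf_U\{\mathcal P(U)-U\cdot\pi\}$ and a smooth function. A maximizer $\pi$ of such a sum remains a maximizer when the smooth part is replaced by its linearization at $\pi$. By convex duality and the differentiability of $\mathcal P$,
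\[
\pi=\nabla\mathcal P(U_\pi),\qquad U_\pi(s)=V(s)+\tfrac p2\beta J_0m_\pi^{p-1}s+\tfrac12\xi'(\bar q_\pi)s^2 .
\]
A phase is therefore determined by $(m_\pi,\bar q_\pi)$. For Ising spins with $J_0=0$, $U_\pi$ does not depend on $\pi$, so the phase is unique.

Write $V(s)=V_0(s)+hs+\kappa s^2$. The function $P_*=\max\mathcal E$ is convex in $(h,\kappa,J_0)$, and every phase gives a subgradient $(m_\pi,\bar q_\pi,\beta m_\pi^p/2)$.

We next show that $P_*$ is strictly convex in $h$. In the mean-field model, take a set $I$ of $\lceil\epsilon N\rceil$ sites and delete the couplings that contain at least two of them. This changes $N^{-1}\E\log Z$ by at most $C\epsilon^2$. Given the other spins, the spins in $I$ are now independent. The conditional variance of $\sigma_i$ is at least $C^{-1}e^{-2|\phi_i|}$, where $\phi_i$ is its local field. With the cavity notation of Lemma~\ref{probe},
\[
\E\av{|\phi_i|}\le\E\big[\av{|\phi_i|e^{|\phi_i|}}'\av{e^{|\phi_i|}}'\big]\le C .
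\]
By the law of total variance and Jensen's inequality, the second derivative of $N^{-1}\E\log Z$ in $h$ is at least $\epsilon/C$, locally uniformly in $h$. Hence, for $0<\delta\le1$,
\[
P_*(h+\delta)+P_*(h-\delta)-2P_*(h)\ge\epsilon\delta^2/C-C\epsilon^2,
\]
which is positive for small $\epsilon$. In particular, for given $\kappa$ and $J_0$, a phase with $m_\pi=0$ exists for at most one $h$.

Statement (b) now follows from the almost everywhere differentiability of $P_*$ in $(h,\kappa)$. For (c), differentiability in $(\kappa,J_0)$ determines $\bar q_\pi$ and $|m_\pi|$, and hence the phase up to the flip.

For (a), we have $\bar q_\pi=1$ and may take $V(s)=hs$. The value of $m_\pi^p$ is unique when $J_0=0$, and whenever $P_*$ is differentiable in $J_0$. This proves (U) if $p$ is odd or $h=0$. If $p$ is even and $h\ne0$, then $P_*$ is even and strictly convex in $h$. Thus $m_\pi$ is nonzero and has the sign of $h$, and (U) holds again.

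\end{document}
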